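# Sharp Limits for Interquantile Shrinkage Without Loss of Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Interquantile shrinkage aims to detect constant quantile slopes while remaining competitive with ordinary quantile regression. We determine how far these two goals are compatible. We use $K$ equally spaced quantile levels, let the sample size grow first, and consider all estimators whose asymptotic squared error, summed over the levels, never exceeds that of ordinary quantile regression. Under i.i.d. errors with any smooth density, such an estimator misses a constant slope with probability at least $K^{-1/8-o(1)}$. Logistic errors attain this exponent. For normal errors the optimal probability is $(\log K)^{-1+o(1)}$. For polynomial tails, and for tails $\exp(-|y|^\gamma)$ with $\gamma>2$, it stays bounded away from zero. We also allow any fixed inflation of the risk, and construct an estimator that recovers unknown constancy regions without inflation when the slope is constant in a suitable tail. In contrast, with one predictor and logistic errors, any fixed tuning of the fused adaptive lasso or sup-norm that detects constancy half of the time inflates the worst-case risk by at least a multiple of $K^{1/2}/\log K$ or $K^{5/2}/\log K$, respectively.

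**Key Words:** Effective rank; Fused lasso; Lower bound; Oracle; Quantile regression; Stein estimation.

## 1 Introduction

A predictor may have the same effect over a range of quantile levels, and pooling those levels can then reduce estimation error. Jiang, Wang and Bondell (2013) proposed the fused adaptive lasso (FAL) and the fused adaptive sup-norm (FAS) to find such ranges from the data. They gave oracle properties for a fixed number of levels. In simulations, they assessed the methods by the frequency of correct selection and by squared error relative to ordinary quantile regression (RQ). Jiang, Bondell and Wang (2014) added variable selection, and Szendrei, Bhattacharjee and Schaffer (2024) related fusion to non-crossing constraints. We ask how high the frequency of correct selection can be for any method that is never much worse than RQ.

A conflict between selection and risk is well known. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection forces unbounded maximal risk in fixed dimension. Bickel (1983) studied minimax estimation subject to good performance at one point. In the other direction, positive-part Stein rules select a submodel and can remain minimax. See Bock (1975) for general covariances, Zhou and Hwang (2005) for thresholding rules, and Hansen (2016) for local asymptotic theory. In our setting, the negative results imply that the best selection error is positive for each $K$. They do not give its size, or say whether it vanishes as $K$ grows.

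We find the exponent of this error. Suppose the risk may be at most $\rho\ge1$ times that of RQ, and the range of levels reaches $m\in\{0,1,2\}$ of the two tails. For every smooth i.i.d. error law, the probability of missing a constant slope is at least
$$K^{-m\rho^2/\{8(1+\rho)\}-o(1)},$$
and the logistic law attains this exponent. When $m=0$ the probability cannot vanish, however fine the grid. On the full range of levels, with tails $\exp(-|y|^\gamma)$, it can vanish exactly when $\gamma\le2$. It cannot vanish under polynomial tails.

The basic estimator that attains the bounds is the positive part of Bock's rule, analyzed by the identity of Stein (1981). The contributions here are the matching lower bound, its evaluation for regression quantiles, and the extension to unknown regions. The lower bound uses the mixture method of signal detection (Ingster and Suslina, 2003). The closest testing result we know is that of Laurent, Loubes and Marteau (2012), who found separation rates under unequal variances at fixed error probabilities. We need the sharp exponent as the level tends to zero. The Ornstein–Uhlenbeck representation used below appears in Anderson and Darling (1952), and the associated large deviation rate is classical (Bryc and Dembo, 1997).

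Throughout, $n\to\infty$ before $K\to\infty$. The risk guarantee concerns the sum over levels, and not each level separately. Section 2 defines the problem and the estimators, Section 3 states the results, and Section 4 gives two examples. Proofs are in the appendix.

## 2 Proposed Method

### 2.1 Model Setup

Fix a closed interval $J\subset[0,1]$ of positive length, and let $m$ be the number of points in $J\cap\{0,1\}$. The levels are $\tau_k=k/N$ for $k\in\mathcal K=\{k:0<k<N,\ k/N\in J\}$, and $K=|\mathcal K|\ge2$. The nine deciles correspond to $J=[0,1]$ and $N=10$. The responses are independent, with conditional quantiles
$$Q_{\tau_k}(\mathbf x_i)=\alpha_k+\mathbf x_i^T\boldsymbol\beta_k,\qquad \mathbf x_i\in\mathbb R^p. \tag{1}$$
Fix a predictor $l$ and write $b=(\beta_{k,l})_{k\in\mathcal K}$. Let $\tilde b$ be its RQ estimator, and let $\hat\Sigma$ be a positive definite estimator of the asymptotic covariance of $\tilde b$.

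A sequence of models (1), in which $b=b_n$ may depend on $n$, is called *regular* if
$$n^{1/2}(\tilde b-b_n)\xrightarrow{d}N(0,\Sigma),\qquad \hat\Sigma\xrightarrow{p}\Sigma,$$
for some positive definite $\Sigma$. Heteroscedastic models and local alternatives are allowed. For $\rho\ge1$, an estimator $\hat b$ is *$\rho$-safe* if, along every regular sequence,
$$\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{M,\ n\|\hat b-b_n\|^2\}\le\rho\operatorname{tr}\Sigma .$$
The risk of RQ is $\operatorname{tr}\Sigma$, so a 1-safe estimator is asymptotically never worse than RQ.

Let $\Pr_0$ denote the model $y_i=\mathbf x_i^T\boldsymbol\beta+e_i$, where the $e_i$ are i.i.d. with distribution function $F$ and density $f$. In this model $b$ is constant across levels. The quantity of interest is
$$\pi_K(\rho)=\inf_{\hat b\ \rho\text{-safe}}\ \liminf_{n\to\infty}\ {\Pr}_0(\hat b\text{ is not constant}).$$

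### 2.2 Shrinkage Estimators

For $a\ge0$, put $g_a(z)=\min(1,a/\|z\|^2)\,z$, with $g_a(0)=0$. Given a projection $Q$, define
$$\hat b_Q=\tilde b-n^{-1/2}g_{\hat a}(n^{1/2}Q\tilde b),\qquad a=\{(1+\rho)\operatorname{tr}(Q\Sigma Q^T)-4\|Q\Sigma Q^T\|\}_+ . \tag{2}$$
Matrix norms are operator norms, and $\hat a$ is $a$ evaluated at $\hat\Sigma$. We use
$$P=\mathbf I-\mathbf 1\mathbf 1^T/K\qquad\text{and}\qquad G=\mathbf I-\mathbf 1\mathbf 1^T\hat\Sigma^{-1}/(\mathbf 1^T\hat\Sigma^{-1}\mathbf 1).$$
The estimator $\hat b_P$ shrinks toward the average slope. The estimator $\hat b_G$ shrinks toward the optimally weighted average studied by Zhao and Xiao (2014).

For unknown regions we take $\rho=1$. Given a set $S$ of pairs of adjacent levels, let $P_S$ subtract the mean within each block formed by joining those pairs. Choose a nonempty set $S_0$, typically the pairs in an extreme tail. Let $T_0$ and $\lambda_0$ be the trace and norm of $P_{S_0}\Sigma P_{S_0}$, and put
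$$W=\operatorname{tr}\Sigma-T_0,\qquad a=\{2T_0-4\lambda_0-16(T_0W)^{1/2}\}_+ . \tag{3}$$
If $n\|P_{S_0}\tilde b\|^2>\hat a$, define $\hat b_R$ as in (2), with $Q=P_{S_0}$ and the threshold (3). Otherwise choose a largest set $S\supseteq S_0$ with $n\|P_S\tilde b\|^2\le\hat a$, and put $\hat b_R=\tilde b-P_S\tilde b$.

### 2.3 Computation

The estimators (2) are explicit functions of $\tilde b$ and $\hat\Sigma$. Finding $S$ is a least squares segmentation problem, which dynamic programming solves in $O(K^3)$ operations. None of the estimators requires knowledge of $f$.

## 3 Asymptotic Properties

Write $\mathbf z_i=(1,\mathbf x_i^T)^T$. We use the following conditions.

(A1) The design is nonrandom, $p$ is fixed, $\max_i\|\mathbf x_i\|=o(n^{1/2})$, and $n^{-1}\sum_i\mathbf z_i\mathbf z_i^T\to\Gamma$, which is positive definite.

(A2) The density $f$ is positive and twice continuously differentiable on an open interval, and is zero outside it.

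(A3) The estimator $\hat\Sigma$ is consistent under $\Pr_0$.

Let $\sigma^2$ be the diagonal entry of $\Gamma^{-1}$ for predictor $l$. Put $q_k=F^{-1}(\tau_k)$ and $f_k=f(q_k)$. Under $\Pr_0$, the covariance is (Koenker, 2005, Theorem 4.1)
$$\Sigma_{jk}=\sigma^2\{\min(\tau_j,\tau_k)-\tau_j\tau_k\}/(f_jf_k). \tag{4}$$
For a nonzero positive semidefinite matrix $M$, define its effective rank and exponent by
$$r(M)=\frac{\operatorname{tr}M}{\|M\|},\qquad \Lambda(M)=\frac12\sup_{0\le t<1/\|M\|}\{t(1+\rho)\operatorname{tr}M+\log\det(\mathbf I-tM)\}.$$
For $0\le x\le x_0<1$ with $x_0>0$, we have $(x/x_0)\log(1-x_0)\le\log(1-x)\le-x$. Hence
$$\tfrac12\{\rho-\log(1+\rho)\}\,r(M)\le\Lambda(M)\le\tfrac12\rho\,r(M). \tag{5}$$
For the matrix (4), write $\Omega=P\Sigma P$, $T=\operatorname{tr}\Omega$, $\lambda=\|\Omega\|$ and $r=T/\lambda$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\rho$ and $J$.

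### 3.1 The Optimal Selection Error

**Theorem 1.** *Under (A1)–(A3), the estimator $\hat b_P$ is $\rho$-safe, and for every $K\ge2$,*
$$e^{-\Lambda(\Omega)-C\{r\log(2r)\}^{1/2}}\le\pi_K(\rho)\le\limsup_{n\to\infty}{\Pr}_0(\hat b_P\text{ is not constant})\le e^{2-\Lambda(\Omega)}.$$
*Hence $\pi_K(\rho)\to0$ as $K\to\infty$ if and only if $r\to\infty$. In that case $-\log\pi_K(\rho)\sim\Lambda(\Omega)$.*

The lower bound uses safety only along smooth local perturbations of $\Pr_0$ whose quantiles are linear at every level. It also applies to estimators that know $f$.

**Proposition 1.** *Under (A1)–(A3), $\hat b_G$ is $\rho$-safe and has the following properties.*

1. *Under $\Pr_0$, with limiting probability at least $1-e^{2-cr}$, all its coordinates equal $\mathbf 1^T\hat\Sigma^{-1}\tilde b/(\mathbf 1^T\hat\Sigma^{-1}\mathbf 1)$.*
2. *In a fixed regular model with nonconstant $b$, it is nonconstant with probability tending to one, and $n^{1/2}(\hat b_G-\tilde b)\to0$ in probability.*

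Under $\Pr_0$, the composite oracle of Zou and Yuan (2008) is asymptotically equivalent to $\sum_kf_k\tilde b_k/\sum_kf_k$. The optimally weighted average in part 1 therefore has no larger asymptotic variance than that oracle.

### 3.2 Dependence on the Error Distribution

The next theorem gives a limit that no error distribution can overcome.

**Theorem 2.** *Assume (A1)–(A3), and let $\kappa=m\rho^2/\{8(1+\rho)\}$.*

1. *For every $f$ and every $K\ge3$,*
$$\pi_K(\rho)\ge K^{-\kappa}\exp\{-C(\log K\,\log\log K)^{1/2}\}.$$
*If $m=0$, then $\pi_K(\rho)\ge c$.*
2. *For logistic errors, $\pi_K(\rho)\le CK^{-\kappa}$, and $\hat b_P$ achieves this bound.*

With no risk inflation, the best exponent is thus $1/8$ on $[0,1]$, and $1/16$ on a range such as $[0,1/2]$.

**Theorem 3.** *Assume (A1)–(A3) and $J=[0,1]$. Fix $\rho$ and $f$, and let $K\to\infty$. Implied constants may depend on $\rho$ and $f$.*

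1. *For normal errors, $\pi_K(\rho)=(\log K)^{-\rho+o(1)}$.*
2. *If $f(y)\asymp\exp(-|y|^\gamma)$ on $\mathbb R$, then*
$$-\log\pi_K(\rho)\asymp\begin{cases}\log K,&0<\gamma\le1,\\ (\log K)^{2/\gamma-1},&1<\gamma<2,\\ \log\log K,&\gamma=2,\end{cases}$$
*and $\pi_K(\rho)$ is bounded away from zero if $\gamma>2$.*
3. *If $f(y)\asymp(1+|y|)^{-1-\nu}$ on $\mathbb R$ for some $\nu>0$, then $\pi_K(\rho)$ is bounded away from zero.*

The two failures have different causes. With very light tails, the average variance of RQ over the levels stays bounded, so there is little to save. With polynomial tails it diverges, but a few extreme levels dominate it.

### 3.3 Unknown Quantile Regions

**Theorem 4.** *Let $\rho=1$. The estimator $\hat b_R$ is 1-safe. Consider a fixed regular model, with covariance $\Sigma$, in which the two slopes in each pair of $S_0$ are equal. The probability that $\hat b_R$ and $b$ have different sets of zero adjacent differences has limit superior at most*
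$$\exp\{2-\Lambda(\Sigma)+9\,r(\Sigma)(W/\operatorname{tr}\Sigma)^{1/2}\}.$$
*This bound tends to zero as $K\to\infty$ if $r(\Sigma)\to\infty$ and $W/\operatorname{tr}\Sigma\to0$.*

## 4 Examples

**Example 1.** Take $p=1$, $J=[0,1]$ and logistic errors. The FAL and FAS estimators minimize the check loss, summed over observations and levels, plus
$$\zeta\sum_k\frac{|b_{k+1}-b_k|}{|\tilde b_{k+1}-\tilde b_k|}\qquad\text{or}\qquad \zeta\,\frac{\max_k|b_{k+1}-b_k|}{\max_k|\tilde b_{k+1}-\tilde b_k|}, \tag{6}$$
respectively. By Theorem 1, a tuning that gives consistent selection as $n\to\infty$ is not $\rho$-safe for any finite $\rho$. Even a moderate selection probability is costly.

**Proposition 2.** *In this example, assume (A1) and (A3), and let $\zeta$ be nonrandom and depend only on $K$. Suppose the fitted slope is constant with limiting $\Pr_0$-probability at least $1/2$. There is an absolute constant $c>0$ such that, for large $K$, $\rho$-safety requires*
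$$\rho\ge cK^{1/2}/\log K\ \text{ for FAL},\qquad \rho\ge cK^{5/2}/\log K\ \text{ for FAS}.$$

In the same setting, $\hat b_P$ has $\rho=1$ and selects correctly with limiting probability $1-O(K^{-1/8})$.

**Example 2.** Let $J=[\eta,1]$ with $0<\eta<1$. Let $y_i=F^{-1}(U_i)+\beta(U_i)x_i$, where the $U_i$ are i.i.d. uniform, $x_i\in[0,1]$ satisfies (A1), and $F$ is logistic. Suppose $\beta$ is nondecreasing and continuously differentiable on $[0,1]$. Suppose also that it is constant on an unknown interval $[\tau_*,1]$ with $\tau_*<1$, and possibly on other intervals. Assume regularity, with the usual sandwich covariance. Let $S_0$ join the levels above $1-1/\log K$.

The block of $\Sigma$ above $\tau_*$ has the form (4). The other diagonal entries are bounded, because the conditional densities at those levels are bounded away from zero. After dividing $\Sigma$ by $\sigma^2N$, formula (7) and Lemma 2 below give
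$$\operatorname{tr}\Sigma=\log K+O(1),\qquad \|\Sigma\|\asymp1,\qquad W=O(\log\log K).$$
By Theorem 4 and (5), for large $K$ the 1-safe estimator $\hat b_R$ recovers the entire constancy pattern with limiting error at most $K^{-c'}$, where $c'>0$ depends on the model. When $\beta$ is constant, (12) below improves this to $K^{-1/16+o(1)}$. That exponent is optimal by Theorem 2, although the regions were not known.

## Appendix: Proofs

### A.1 The Covariance Matrix

If $Y\sim N(0,\Sigma)$ with $\Sigma$ as in (4), we may write $Y_k=\Sigma_{kk}^{1/2}X(u_k)$, where $u_k=\log\{\tau_k/(1-\tau_k)\}$. Here $X$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|/2}$.

**Lemma 1.** *There is $C_0=C_0(J)$ such that $\operatorname{tr}\Sigma-T\le C_0\lambda$ and $\lambda\le\|\Sigma\|\le(1+C_0)\lambda$. In particular, $r\asymp r(\Sigma)$.*

*Proof.* Let $k_0=\lfloor(K+1)/3\rfloor$. Let $\bar Y_L$ and $\bar Y_U$ be the averages of the first and last $k_0$ coordinates, and let $\bar Y$ be the overall average. The two groups of levels are at least $(K+1)/(3N)\ge|J|/3$ apart, so their logits are at least $4|J|/3$ apart. By the Markov property, $|\operatorname{corr}(\bar Y_L,\bar Y_U)|\le e^{-2|J|/3}$.

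Both $\bar Y_L-\bar Y_U$ and $\bar Y-\bar Y_L$ are contrasts. Therefore
$$(1-e^{-4|J|/3})\operatorname{Var}\bar Y_L\le\operatorname{Var}(\bar Y_L-\bar Y_U)\le2\lambda/k_0,\qquad \operatorname{Var}(\bar Y-\bar Y_L)\le\lambda/k_0.$$
Since $K\le4k_0$, we obtain $\operatorname{tr}\Sigma-T=K\operatorname{Var}\bar Y\le C_0\lambda$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Applying this to $\mathbf 1^\perp$ and the span of $\mathbf 1$ gives the second claim. ∎

For $0<k<N$, let $\delta_k=1/k+1/(N-k)$ and $H=\operatorname{diag}(\delta_k)$. Let $\Delta$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Then $\det\Delta=N$, and $(\Delta^{-1})_{jk}=j(N-k)/N$ for $j\le k$. Put $R=H\Delta^{-1}H$, so that $R_{kk}=\delta_k$. Formula (4) becomes
$$\Sigma/(\sigma^2N)=AR_{\mathcal K}A,\qquad A=\operatorname{diag}\{s(\tau_k)\},\qquad s(\tau)=\frac{\tau(1-\tau)}{f\{F^{-1}(\tau)\}}, \tag{7}$$
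where $R_{\mathcal K}$ is the principal submatrix indexed by $\mathcal K$. For the standard logistic law, $s\equiv1$.

**Lemma 2.** *We have $\|R\|\le4$. If $0<\theta<1/2$ and $t=\theta(1-\theta)$, then $\det(\mathbf I-tR_{\mathcal K})\ge c(\theta,J)N^{-m\theta}$.*

*Proof.* We use the supersolution method for Hardy's inequality. For $0<\theta\le1/2$, let $v(x)=x^{1-\theta}(N-x)^\theta$. The function
$$-v''(x)=t\{1/x+1/(N-x)\}^2v(x)=tN^2x^{-1-\theta}(N-x)^{\theta-2}$$
is log-convex, and hence convex. Jensen's inequality gives
$$2v(k)-v(k-1)-v(k+1)=-\int_{-1}^1(1-|x|)v''(k+x)\,dx\ge t\delta_k^2v(k).$$
The pivots of $\Delta-tH^2$ satisfy $d_1=2-t\delta_1^2$ and $d_k=2-t\delta_k^2-1/d_{k-1}$. By induction, $d_k\ge v(k+1)/v(k)$. All pivots are therefore positive, except that the last is only known to be nonnegative. Taking $\theta=1/2$ shows that $\Delta\succeq H^2/4$, which is equivalent to $\|R\|\le4$.

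Now let $\theta<1/2$. Since $\Delta-tH^2\succeq(1-4t)\Delta$, the last pivot is at least $1-4t$. Thus
$$\det(\mathbf I-tR)=\frac{\det(\Delta-tH^2)}N\ge\frac{(1-4t)v(N-1)}{Nv(1)}\ge\frac{1-4t}2N^{-2\theta}.$$
This settles $m=2$. By Fischer's inequality and symmetry, the submatrices on $\{k<N/2\}$ and $\{k>N/2\}$ each have determinant at least $\det(\mathbf I-tR)^{1/2}$.

Every principal submatrix $R'$ of $R$ satisfies $\mathbf I\preceq(\mathbf I-tR')^{-1}\preceq\mathbf I+tR'/(1-4t)$. By Cramer's rule, adding an index $k$ multiplies the determinant by a factor between $\exp\{-t\delta_k/(1-4t)\}$ and $1$. Start from the appropriate half if $m=1$, and from the empty set if $m=0$. We reach $\mathcal K$ by deleting indices, or by adding indices whose $\delta_k$ have bounded sum. ∎

### A.2 Upper Bounds in Theorem 1, and Proposition 1

Let $\xi\sim N(0,M)$, $Z=\vartheta+\xi$ and $a>0$. Put $\mathcal E=\{\|Z\|^2\le a\}$ and $\omega=E\min(1,a/\|Z\|^2)$. The function $g_a$ is Lipschitz, so Stein's identity gives
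$$E\{\|g_a(Z)\|^2-2\xi^Tg_a(Z)\}=E\Big[(\|Z\|^2-2\operatorname{tr}M)1_{\mathcal E}+\frac a{\|Z\|^2}\Big(a-2\operatorname{tr}M+\frac{4Z^TMZ}{\|Z\|^2}\Big)1_{\mathcal E^c}\Big].$$
Consequently,
$$E\{\|g_a(Z)\|^2-2\xi^Tg_a(Z)+(a-\|Z\|^2)1_{\mathcal E}\}\le(a-2\operatorname{tr}M+4\|M\|)\,\omega. \tag{8}$$

Consider (2) along a regular sequence. It suffices to treat subsequences on which $n^{1/2}Pb_n$ converges or diverges in norm. If it diverges, or if $a=0$, then $n^{1/2}(\hat b_Q-\tilde b)\to0$ in probability. This follows from $\|g_a(z)\|\le\min(a^{1/2},a/\|z\|)$ and $\|Qv\|\ge\|Pv\|$. It also proves part 2 of Proposition 1.

In the remaining case, $n^{1/2}(\hat b_Q-b_n)$ converges in distribution to $Y-g_a(\vartheta+QY)$. Here $Y\sim N(0,\Sigma)$, $Q$ is evaluated at $\Sigma$, and $\vartheta$ lies in the range of $Q$. The vector $Y-QY$ contributes nothing to the expected cross term. For $P$ it is orthogonal to the range of $Q$, and for $G$ it is centered and independent of $QY$. By (8) with $M=Q\Sigma Q^T$, the risk is at most $\operatorname{tr}\Sigma+(\rho-1)\operatorname{tr}M$. Since
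$$G\Sigma G^T=\Sigma-\mathbf 1\mathbf 1^T/(\mathbf 1^T\Sigma^{-1}\mathbf 1),$$
we have $\operatorname{tr}M\le\operatorname{tr}\Sigma$ in both cases. This proves safety.

For $\xi\sim N(0,M)$ and $d\ge0$, Chernoff's bound gives
$$\Pr\{\|\xi\|^2\ge(1+\rho)\operatorname{tr}M-d\}\le\exp\{-\Lambda(M)+d/(2\|M\|)\}. \tag{9}$$
The estimator is constant when $n\|Q\tilde b\|^2\le\hat a$. Taking $d=4\|M\|$ bounds its limiting selection error under $\Pr_0$ by $e^{2-\Lambda(M)}$.

For $Q=P$ this is the bound in Theorem 1. For $Q=G$ we have $\operatorname{tr}M=E\|GY\|^2\ge T$ and $\|M\|\le\|\Sigma\|\le(1+C_0)\lambda$. Now (5) completes the proof of Proposition 1. ∎

### A.3 Lower Bound in Theorem 1

**Lemma 3.** *Let $Y\sim N(h,V)$ with $V$ positive definite, and put $M=PVP$. Suppose that, for some $D\ge0$, a test $\phi$ satisfies*
$$\|Ph\|^2(1-E_h\phi)\le\rho\operatorname{tr}M+D\|M\|\qquad\text{for all }h.$$
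*Then $E_0\phi\ge\exp\big(-\Lambda(M)-C(\rho,D)[r(M)\log\{2r(M)\}]^{1/2}\big)$.*

*Proof.* Rescale so that $\|M\|=1$. Within this proof write $r=\operatorname{tr}M\ge1$, $Z=PY$ and $\mu=\rho r+D+1$. For $\vartheta\in\mathbf 1^\perp$, take $h=VPM^+\vartheta$, where $M^+$ is the pseudoinverse. Then $Ph=\vartheta$, and the likelihood ratio against $h=0$ is $\exp(\vartheta^TM^+Z-\vartheta^TM^+\vartheta/2)$.

Let $\lambda_j$ be the eigenvalues of $M$ on $\mathbf 1^\perp$. Choose $t\in(0,1)$ with $\sum_jt\lambda_j^2/(1-t\lambda_j)=\mu$. Give $\vartheta$ independent centered normal coordinates in the eigenbasis, with variances $t\lambda_j^2/(1-t\lambda_j)$. The resulting mixture law of $Y$ has likelihood ratio
$$\det(\mathbf I-tM)^{1/2}\exp(t\|Z\|^2/2). \tag{10}$$

We next show that the prior charges a thin shell just outside radius $\mu^{1/2}$. The variable $U=\|\vartheta\|^2-\mu$ is a weighted sum of independent centered $\chi_1^2$ variables, so $EU^4\le15(EU^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
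$$\Pr(U>0)\ge\frac{(E|U|)^2}{4EU^2}\ge\frac{(EU^2)^2}{4EU^4}\ge\frac1{60},$$
and the same holds for $\Pr(U<0)$. Put $L(x)=\Pr(\|\vartheta\|\le x\mu^{1/2})$. Then $1/60\le L(1)\le59/60$, while Markov's inequality gives $L(11)\ge120/121$. Hence $\log L(11)-\log L(1)\ge1/120$.

Gaussian measures are log-concave (Prékopa, 1973), so $\log L$ is concave. It follows that $\log L(1+1/r)-\log L(1)\ge1/(1200r)$. The shell
$$\mu^{1/2}<\|\vartheta\|\le(1+1/r)\mu^{1/2}$$
therefore has prior probability at least $1/(72000r)$.

On this shell the hypothesis gives $E_h\phi\ge1/\mu$. Also $E_h\|Z\|\le(\|\vartheta\|^2+r)^{1/2}$, and $\|Z\|$ is a 1-Lipschitz function of a standard normal vector. By Gaussian concentration, $\Pr_h(\|Z\|^2>y)\le1/(2\mu)$, where
$$y=\big[\{\mu(1+1/r)^2+r\}^{1/2}+\{2\log(2\mu)\}^{1/2}\big]^2\le(1+\rho)r+C\{r\log(2r)\}^{1/2}.$$
Thus $\phi1_{\{\|Z\|^2\le y\}}$ has expectation at least $1/(144000r\mu)$ under the mixture. By (10),
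$$E_0\phi\ge\frac{\det(\mathbf I-tM)^{-1/2}e^{-ty/2}}{144000\,r\mu}.$$
The definition of $\Lambda(M)$, together with $t<1$, proves the lemma. ∎

We now embed this experiment in (1). Let $w_i$ be $\sigma^{-2}$ times the coordinate of $\Gamma^{-1}\mathbf z_i$ for predictor $l$. Then $w_i$ is linear in $\mathbf z_i$, with coefficient one on $x_{i,l}$, and $n^{-1}\sum_iw_i^2\to\sigma^{-2}$.

Choose smooth functions $\psi_k$, compactly supported in $\{f>0\}$, with $\psi_k(q_j)=1_{\{j=k\}}$. For $h\in\mathbb R^K$, put $\psi_h=\sum_kh_k\psi_k$ and consider
$$y_i=\mathbf x_i^T\boldsymbol\beta+e_i+n^{-1/2}w_i\psi_h(e_i). \tag{11}$$
For large $n$ the right side is increasing in $e_i$. All conditional quantiles are then linear, and $b_n=\beta_l\mathbf 1+n^{-1/2}h$.

The density of $e+\epsilon\psi_h(e)$ equals $f$ outside a compact set. On that set its logarithm has two uniformly continuous derivatives in $\epsilon$ near zero, and its score at zero is $-(f\psi_h)'/f$. Taylor expansion, (A1) and Lindeberg's theorem give local asymptotic normality of (11). The information matrix $V^{-1}$ satisfies
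$$h^TV^{-1}h=\sigma^{-2}\int_0^1\big[\{(f\psi_h)\circ F^{-1}\}'(\tau)\big]^2\,d\tau .$$

Replace $(f\psi_h)\circ F^{-1}$ by the linear interpolant of $(0,0)$, the points $(\tau_k,f_kh_k)$, and $(1,0)$. The right side then equals $h^T\Sigma^{-1}h$. The functions $(f\psi)\circ F^{-1}$, with $\psi$ smooth and compactly supported, are dense in the Sobolev space $H_0^1(0,1)$. Point evaluations are continuous on that space, so the interpolation conditions can be restored by a linear correction tending to the identity. We can therefore make $V$ arbitrarily close to $\Sigma$.

Under $\Pr_0$ we have the standard expansion (Koenker, 2005, Chapter 4)
$$n^{1/2}(\tilde b_k-\beta_l)=\sigma^2f_k^{-1}n^{-1/2}\sum_iw_i(\tau_k-1_{\{e_i\le q_k\}})+o_p(1).$$
Its limiting covariance with the log-likelihood ratio is $\psi_h(q_k)=h_k$. Le Cam's third lemma and contiguity show that (11) is regular, with covariance (4).

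Let $\hat b$ be $\rho$-safe, and let $\phi_n$ indicate that it is nonconstant. When $\phi_n=0$, its scaled loss under (11) is at least $\|Ph\|^2$. Hence
$$\|Ph\|^2\limsup_n(1-E_h\phi_n)\le\rho\operatorname{tr}\Sigma\le\rho T+\rho C_0\lambda.$$
Take a subsequence attaining $\liminf E_0\phi_n$ on which $\phi_n$ and the normalized score vector converge jointly. Let $\phi$ be the conditional expectation of the limiting indicator given the limiting score. By the third lemma, $\phi$ is a test in the experiment $N(h,V)$, and $E_h\phi_n\to E_h\phi$ for all $h$.

For $V$ sufficiently close to $\Sigma$, Lemma 3 applies with $D=\rho C_0+1$. Finally, $\Lambda$ is continuous, because its supremum can locally be restricted to values of $t\|M\|$ bounded away from one. Letting $V\to\Sigma$ proves the lower bound. The last assertions of Theorem 1 follow from (5). ∎

### A.4 Proof of Theorem 2

*Part 1.* Put $\chi=1+\rho$. The process $X$ of Section A.1 solves $dX=-X\,du/2+dB$, where $B$ is a Brownian motion. Compare it with the stationary solution of $dX^*=-X^*du/(2\chi)+dB$, which has variance $\chi$.

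The logits $u_k$ span an interval of length $\ell\le m\log N+C$. By Girsanov's formula, the Kullback–Leibler divergence of the law of $X^*$ from that of $X$ on this interval is
$$\frac{\chi-1-\log\chi}2+\frac\ell2\Big(\frac12-\frac1{2\chi}\Big)^2\chi\le\kappa\log K+C.$$
Put $Y_k^*=\Sigma_{kk}^{1/2}X^*(u_k)$. By data processing, the same bound holds for the divergence of $Y^*$ from $Y$.

The ratio of the spectral densities of $X^*$ and $X$ is $(x^2+1/4)/\{x^2+1/(4\chi^2)\}\le\chi^2$. Lemma 1 then gives
$$E\|PY^*\|^2=\chi\operatorname{tr}\Sigma-K\operatorname{Var}\bar Y^*\ge\chi T-\chi^2C_0\lambda .$$
For $0\le t<1/\lambda$, the variational inequality for relative entropy yields
$$\tfrac t2E\|PY^*\|^2+\tfrac12\log\det(\mathbf I-t\Omega)\le\kappa\log K+C.$$
Hence $\Lambda(\Omega)\le\kappa\log K+C$, uniformly in $f$. By (5), $r\le C(1+m\log K)$. Theorem 1 gives both claims.

*Part 2.* Both $r$ and $\Lambda$ are scale invariant, so take $\Sigma=R_{\mathcal K}$. Then $\operatorname{tr}\Sigma=m\log N+O(1)$, and Lemmas 1 and 2 give the same expansion for $T$. Eigenvalue interlacing gives $\det(\mathbf I-t\Omega)\ge\det(\mathbf I-t\Sigma)$ for $0\le t<1/4$. Apply Lemma 2 with $\theta=\rho/\{2(1+\rho)\}$ to obtain
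$$\min\{\Lambda(\Omega),\Lambda(\Sigma)\}\ge\frac m2\{(1+\rho)\theta(1-\theta)-\theta\}\log N-C=\kappa\log N-C. \tag{12}$$
Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 3

Normalize $\Sigma=ARA$ as in (7). Then
$$\operatorname{tr}\Sigma=\sum_ks(\tau_k)^2\delta_k,\qquad s(\tau_1)^2\le\|\Sigma\|\le4\max_ks(\tau_k)^2. \tag{13}$$
The entries in the middle third of $\Sigma$ are at least a constant times $1/N$, so $\|\Sigma\|$ is bounded away from zero. Write $\bar\tau=\min(\tau,1-\tau)$.

*Part 2.* Integrating the tail of $f$ gives $s(\tau)\asymp\{\log(1/\bar\tau)\}^{1/\gamma-1}$. Thus
$$\operatorname{tr}\Sigma\asymp\int_{\log2}^{\log N}u^{2/\gamma-2}\,du,\qquad \|\Sigma\|\asymp\max\{1,(\log N)^{2/\gamma-2}\}.$$
The result follows from Lemma 1, (5) and Theorem 1.

*Part 3.* Here $s(\tau)\asymp\bar\tau^{-1/\nu}$. By (13), both the trace and the norm have order $N^{2/\nu}$. Hence $r$ is bounded, and Theorem 1 applies.

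*Part 1.* Take $F=\Phi$, with density $\varphi$. Mills' ratio gives $s(\tau)^2\sim1/\{2\log(1/\bar\tau)\}$ as $\bar\tau\to0$. By (13) and Lemma 1,
$$T\sim\log\log N,\qquad \operatorname{tr}\Omega^2\le\operatorname{tr}(A^2RA^2R)\le4\sum_ks(\tau_k)^4\delta_k=O(1).$$

We claim that $\lambda\to1/2$. The kernel
$$\frac{\min(\tau,\tau')-\tau\tau'}{\varphi\{\Phi^{-1}(\tau)\}\,\varphi\{\Phi^{-1}(\tau')\}}$$
is square integrable on $(0,1)^2$. Its eigenvalues are $1/j$ for $j\ge1$, and the $j$th eigenfunction is the Hermite polynomial of degree $j-1$ composed with $\Phi^{-1}$ (de Wet and Venter, 1972; del Barrio et al., 1999). Its largest eigenvalue orthogonal to the constants is therefore $1/2$.

Identify $\Sigma$ with the step-function discretization of this kernel on cells of length $1/N$ centered at the $\tau_k$. On $[\eta,1-\eta]^2$ these discretizations converge in $L^2$. By Lemma 2, deleting the levels outside $[\eta,1-\eta]$ changes $\Sigma$ in norm by at most $8(\sup s)\sup_{\bar\tau<\eta}s(\tau)$. This tends to zero with $\eta$, uniformly in $N$. The operators therefore converge in norm. The projections onto constants also converge in norm, which proves the claim.

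By (5), $\Lambda(\Omega)\le\{\rho+o(1)\}T$. For each fixed $t<2$, the bound on $\operatorname{tr}\Omega^2$ gives $\log\det(\mathbf I-t\Omega)=-tT+O(1)$. Hence $\Lambda(\Omega)\ge t\rho T/2-O(1)$. Letting $t\uparrow2$ shows that $\Lambda(\Omega)\sim\rho\log\log K$, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 4

Put $\xi_n=n^{1/2}(\tilde b-b_n)$ and $Z_n=n^{1/2}P_{S_0}\tilde b$. When $\|Z_n\|^2\le\hat a$, the additional correction $n^{1/2}(P_S-P_{S_0})\tilde b$ is orthogonal to the range of $P_{S_0}$. Its squared norm is at most $\hat a-\|Z_n\|^2$. Therefore
$$n\|\hat b_R-b_n\|^2\le\|\xi_n-g_{\hat a}(Z_n)\|^2+1_{\{\|Z_n\|^2\le\hat a\}}\big\{\hat a-\|Z_n\|^2+2\hat a^{1/2}\|(\mathbf I-P_{S_0})\xi_n\|\big\}.$$

If $a=0$, or if $n^{1/2}P_{S_0}b_n$ diverges in norm, the estimator is asymptotically equivalent to RQ. It remains to treat subsequences with $a>0$ and $n^{1/2}P_{S_0}b_n\to\vartheta$. The right side above is almost surely continuous at the Gaussian limit. By (8) and the Cauchy–Schwarz inequality, the risk exceeds $\operatorname{tr}\Sigma$ by at most
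$$(a-2T_0+4\lambda_0)\,\omega+2\{aW\Pr(\mathcal E)\}^{1/2}. \tag{14}$$

Let $x=\|\vartheta\|^2/T_0$. Since $a\le2T_0$, Jensen's inequality gives
$$\omega\ge E\frac a{a+\|Z\|^2}\ge\frac a{T_0(3+x)}.$$
Since $a>0$, we also have $T_0>2\lambda_0$ and $a+\lambda_0\le2T_0$. The Gaussian Laplace transform, concavity of the logarithm and Bernoulli's inequality yield
$$\Pr(\mathcal E)\le e^{1/2}Ee^{-\|Z\|^2/(2a)}\le e^{1/2}(1+\lambda_0/a)^{-T_0/(2\lambda_0)}e^{-x/4}\le2e^{1/2}(a/T_0)e^{-x/4}.$$
Now $(2e^{1/2})^{1/2}\max_{x\ge0}(3+x)e^{-x/8}<8$, so $\{a\Pr(\mathcal E)\}^{1/2}\le8T_0^{1/2}\omega$. By (3), expression (14) is nonpositive. This proves safety.

In a fixed model, let $S_*\supseteq S_0$ be the true set of equal adjacent pairs. For $S\not\subseteq S_*$, we have $n\|P_S\tilde b\|^2\to\infty$ in probability. The set $S_*$ is feasible whenever $\|\xi_n\|^2\le\hat a$. Outside an event of vanishing probability, it is then selected, and all other fitted differences are nonzero.

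The limiting error is thus at most $\Pr(\|\xi\|^2\ge a)$, where $\xi\sim N(0,\Sigma)$. Since
$$a\ge2\operatorname{tr}\Sigma-4\|\Sigma\|-18(W\operatorname{tr}\Sigma)^{1/2},$$
the stated bound follows from (9). Its convergence to zero follows from (5). ∎

### A.7 Proof of Proposition 2

Work under (11), and use the usual quadratic expansion of the check loss. The adaptive weights converge jointly with that expansion. By convexity, after profiling out the intercepts, $n^{1/2}(\hat b-\beta\mathbf 1)$ converges in distribution to the unique minimizer $v$ of
$$\frac1{2\sigma^2}\sum_kf_k(v_k-Y_k)^2+\operatorname{pen}(v;Y),\qquad Y\sim N(h,\Sigma).$$
Here $\operatorname{pen}(v;Y)$ is (6) with $(v,Y)$ in place of $(b,\tilde b)$. Non-crossing constraints, if imposed, are inactive with probability tending to one. By scaling, take $\sigma=1$ and $f_k=\tau_k(1-\tau_k)$.

First let $h=0$. The constant vectors form a closed set, so $v$ is constant with probability at least $1/2$. Its value is then $\bar v=\sum_kf_kY_k/\sum_kf_k$. Put $D_k=\sum_{j\le k}f_j(Y_j-\bar v)$. Optimality of the constant vector requires
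$$\zeta\ge\max_k|D_k|\,|Y_{k+1}-Y_k|\ \ \text{for FAL},\qquad \zeta\ge\Big(\sum_k|D_k|\Big)\max_k|Y_{k+1}-Y_k|\ \ \text{for FAS}.$$

We may write $f_kY_k=B^\circ(\tau_k)$ for a Brownian bridge $B^\circ$. Uniformly in $\tau$, almost surely,
$$N^{-1}D_{\lfloor N\tau\rfloor}\to\int_0^\tau B^\circ-(3\tau^2-2\tau^3)\int_0^1B^\circ .$$
The limit is continuous, and is almost surely nonzero at $\tau=1/2$. Also,
$$\operatorname{Var}(Y_{k+1}-Y_k)\ge\operatorname{Var}(Y_{k+1}\mid Y_k)\ge1/(2Nf_{k+1}^2).$$
Use $k=\lfloor N/2\rfloor$ for FAL, and $k=1$ in the maximum for FAS. For small $c$ and large $N$, the right sides of the two optimality conditions exceed $cN^{1/2}$ and $cN^{5/2}$, each with probability at least $3/4$. Hence $\zeta\ge cN^{1/2}$ for FAL and $\zeta\ge cN^{5/2}$ for FAS.

Now take $h=(h_1,0,\ldots,0)^T$ with $h_1=(\zeta/f_1)^{1/2}$, so that $h_1^2\ge\zeta N$. Suppose that both $\|Y-h\|$ and $\|v-h\|$ are less than $h_1/4$. For both vectors, the first coordinate exceeds the second, and this difference is strictly the largest in absolute value. For either penalty, differentiation in $v_1$ then gives
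$$\zeta=f_1(Y_1-v_1)(Y_1-Y_2)<f_1(h_1/2)(2h_1)=\zeta,$$
which is impossible.

Since $\operatorname{tr}\Sigma=O(N\log N)$, Markov's inequality gives $\Pr(\|Y-h\|<h_1/4)\ge1/2$ for large $N$. Therefore $E\|v-h\|^2\ge h_1^2/32\ge\zeta N/32$. Dividing by $\operatorname{tr}\Sigma$ proves both bounds. ∎

## References

Anderson, T. W. and Darling, D. A. (1952), Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics* **23**, 193–212.

Bickel, P. J. (1983), Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bock, M. E. (1975), Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* **3**, 209–218.

Bryc, W. and Dembo, A. (1997), Large deviations for quadratic functionals of Gaussian processes. *Journal of Theoretical Probability* **10**, 307–332.

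de Wet, T. and Venter, J. H. (1972), Asymptotic distributions of certain test criteria of normality. *South African Statistical Journal* **6**, 135–149.

del Barrio, E., Cuesta-Albertos, J. A., Matrán, C. and Rodríguez-Rodríguez, J. M. (1999), Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Annals of Statistics* **27**, 1230–1239.

Hansen, B. E. (2016), Efficient shrinkage in parametric models. *Journal of Econometrics* **190**, 115–132.

Ingster, Yu. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, L., Bondell, H. D. and Wang, H. J. (2014), Interquantile shrinkage and variable selection in quantile regression. *Computational Statistics and Data Analysis* **69**, 208–219.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013), Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

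Koenker, R. (2005), *Quantile Regression*. Cambridge University Press.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012), Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics* **6**, 91–122.

Leeb, H. and Pötscher, B. M. (2008), Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142**, 201–211.

Prékopa, A. (1973), On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

Stein, C. M. (1981), Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024), Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Yang, Y. (2005), Can the strengths of AIC and BIC be shared? *Biometrika* **92**, 937–950.

Zhao, Z. and Xiao, Z. (2014), Efficient regressions via optimally combining quantile information. *Econometric Theory* **30**, 1272–1314.

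Zhou, H. H. and Hwang, J. T. G. (2005), Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics* **33**, 101–125.

Zou, H. and Yuan, M. (2008), Composite quantile regression and the oracle model selection theory. *Annals of Statistics* **36**, 1108–1126.
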